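# Affine Tubes Can Be Exponentially Slow in Time-Optimal MPC with Multiplicative Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Quartullo, Garulli and Leomanni make time-optimal robust model predictive control (MPC) tractable by replacing exact error sets with matrix-zonotope bounds. We determine what this step, and a broad class of refinements of it, costs on one family of plants. An integrator must be moved a distance $L$ by an actuator that also excites $q$ undamped, amplitude-constrained oscillators. The actuator gain has relative uncertainty $\varepsilon\in(0,1)$.

Fix $\varepsilon$ and draw the frequencies independently and uniformly. With probability tending to one as $q\to\infty$, three statements hold for all $L$ above a constant multiple of $q$. With exact error sets, a static gain achieves horizon $O(q^4L)$. The matrix-zonotope problem is infeasible for every gain, horizon and choice of coordinates. With arbitrary time-varying affine feedback, and the actuation error enclosed in an interval at each step, the shortest certified horizon is $e^{(E(\varepsilon)+o(1))q}L$, where $E(\varepsilon)\ge\varepsilon^2$ is an explicit large-deviation rate.

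For explicit frequencies in infinitely many state dimensions $n$, the matrix-zonotope problem already fails on long maneuvers at $\varepsilon=(\sqrt2+o(1))/\sqrt n$. Within the family, this is optimal up to the factor $\sqrt2+o(1)$.

## 1 Introduction

Robust MPC certifies a maneuver by enclosing all possible trajectories in a tube that fits the constraints. When the cost is the horizon length, a loose enclosure is paid for in time.

For interval matrix uncertainty, Quartullo, Garulli and Leomanni [1] start from a minimum-time problem with exact error sets and replace these sets by bounds computed offline. If the first optimization problem is feasible, the resulting scheme, TOR-MPC, remains feasible and terminates within the first optimal horizon. That horizon is not compared in [1] with the value of the exact problem. Natural ways to shorten it include a better gain, better coordinates, a tighter bounding operator, and the optimized time-varying feedback of [2, 3, 4].

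The limitations known in this area are of a different kind. Bounding a multiplicative error by its peak leads to $\ell_1$ small-gain conditions [5], and the $\ell_1$ norm of a scalar system exceeds its $H_\infty$ norm by at most a factor linear in its order [6]. Exactly optimal $\ell_1$ state feedback may need high order [7]. Some plant families cannot be stabilized by static or linear feedback at all [8]. These results do not bound the duration of a certified maneuver, and we know of no published exponential lower bound for it.

This paper proves such a bound, with the exact exponent, for an integrator driven together with undamped oscillators of random frequencies. The bound applies to *affine tubes*, which enclose the actuation error in an interval at each step and respond to it by causal affine feedback. The class covers TOR-MPC, every convex replacement of its bounding operator that keeps the inclusion behind its recursive feasibility proof, and filtered enclosures in the style of [4]. On the same plants, a static gain solves the exact problem of [1] with a polynomial horizon. The loss is therefore caused by the enclosure.

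The mathematical antecedent is Schäffer's problem on norms of inverse matrices, reviewed in [9]. There Bourgain bounded $\ell_1$ interpolation norms by power sums [10], and Queffélec [11] used the Gauss-sum frequencies of Montgomery [12]. We borrow both ideas. The exponent is analogous to the threshold for random convex hulls of Dyer, Füredi and McDiarmid [13]. The new steps are the passage from power sums to the horizon of a time-varying tube, the infeasibility bound for feedback of limited order, and the matching construction from the dependent points of a single orbit.

Section 2 collects notation and classical facts, and Section 3 defines the problem. Section 4 states the results, Section 5 evaluates them on an example, and Section 6 concludes. Proofs are in the Appendix.

## 2 Notation and preliminaries

### 2.1 Notation

Absolute values of matrices are entrywise, and $[\![\Delta]\!]=\{X:|X|\le\Delta\}$. Sums of sets, written with $\oplus$ or $\sum$, are Minkowski sums. The first coordinate vector is $e_1$. A *block* $[a,b)$ is the set of integers $a,\dots,b-1$. Integrals over $[0,2\pi)^q$ use the uniform probability measure.

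### 2.2 Classical facts

For $0<\eta<1$, let
$$
\chi(\tau)=\frac1{2\pi}\int_0^{2\pi}e^{\tau\cos\phi}\,d\phi,\qquad E(\eta)=\max_{\tau>0}\,\{\tau\eta-\log\chi(\tau)\}.
$$
The function $E$ is continuous and increasing, and $E(\eta)=\eta^2+O(\eta^4)$ as $\eta\to0$. Since $\chi(\tau)\le e^{\tau^2/4}$, one has $E(\eta)\ge\eta^2$.

Let $\pi_q(\eta)$ be the probability that $\frac1q\sum_{j=1}^q\cos\phi_j\ge\eta$ for independent uniform angles $\phi_j$. Cramér's theorem [14, Section 2.2] gives
$$
\pi_q(\eta)\le e^{-qE(\eta)},\qquad \pi_q(\eta)=e^{-q(E(\eta)+o(1))}. \tag{1}
$$

The Fejér kernel $\mathrm{Fej}_P(\phi)=\sum_{|k|<P}(1-|k|/P)e^{\mathrm ik\phi}$ is nonnegative. Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

## 3 Problem Formulation

Let $\lambda_0=1$ and $\lambda_j=e^{\mathrm i\theta_j}$ for $j=1,\dots,q$. Consider the plant
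$$
y_j(t+1)=\lambda_jy_j(t)+(1+\delta)u(t),\qquad j=0,\dots,q,\qquad|\delta|\le\varepsilon, \tag{2}
$$
where $0<\varepsilon<1$, the signals $u$ and $y_0$ are real, and $y_1,\dots,y_q$ are complex. One may think of $y_0$ as the velocity of a spacecraft and of the other states as flexible modes.

The real dimension is $n=2q+1$. Let $\kappa$ be the least distance between two of the $n$ eigenvalues $1,\lambda_1,\bar\lambda_1,\dots,\lambda_q,\bar\lambda_q$. We assume $\kappa>0$, so the plant is controllable, and put $m=\lceil4n/\kappa\rceil$.

The initial state is $y_0=-L<0$, $y_1=\dots=y_q=0$. The constraint sets $\mathcal U$ and $\mathcal X$ are defined by
$$
|u|\le1,\qquad|\mathrm{Re}\,y_j|\le1,\quad|\mathrm{Im}\,y_j|\le1\quad(1\le j\le q). \tag{3}
$$
A sufficiently loose bound on $y_0$ would change nothing below.

A *realization* is a choice of real linear coordinates $x\in\mathbb R^n$. It determines nominal matrices $\hat A,\hat B$ and the interval uncertainty $\mathcal I_\Delta=[\![\Delta_S]\!]$, where $\Delta_S=[\,0\ \ \varepsilon|\hat B|\,]$. When $\hat B=e_1$, this describes (2) exactly, with one uncertain entry.

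Given a gain $K$ and error sets $\mathcal E(t)$, the minimum-time problems of [1] have the form
$$
\begin{aligned}
\min\ N\quad\text{s.t.}\quad&z(0)=x(0),\quad z(t+1)=\hat Az(t)+\hat Bv_t,\quad z(N)=0,\\
&z(t)\oplus\mathcal E(t)\subseteq\mathcal X,\quad v_t\oplus K\mathcal E(t)\subseteq\mathcal U\qquad(0\le t<N).
\end{aligned} \tag{4}
$$
Write $\xi_t=(z(t),v_t)$, $\hat A_K=\hat A+\hat BK$ and $M_K=\begin{bmatrix}I\\K\end{bmatrix}$. The *exact problem* [1, Section 3] uses $\mathcal E=\mathcal S$, where
$$
\mathcal S(0)=\{0\},\qquad\mathcal S(t+1)=(\hat A_K\oplus\mathcal I_\Delta M_K)\,\mathcal S(t)\oplus\mathcal I_\Delta\xi_t. \tag{5}
$$

The initial problem $\mathbb P_0$ of TOR-MPC uses $\mathcal E(t)=\mathcal B(t)=\sum_{i<t}\mathcal I(t-1-i)\,\xi_i$. By [1, Lemma 1], $\mathcal I(t)=[\![R_t]\!]$ with
$$
R_t=|\hat A_K^t|\Delta_S+\sum_{i<t}|\hat A_K^{t-1-i}|\Delta_KR_i,\qquad\Delta_K=\varepsilon|\hat B||K|. \tag{6}
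$$
The proof of recursive feasibility in [1, Appendix A.3] rests on the inclusion
$$
\hat A_K^td\oplus\sum_{i<t}\mathcal I(t-1-i)M_K\hat A_K^id\ \subseteq\ \mathcal I(t)\xi\qquad\text{for all }t\ge0,\ \xi,\ d\in\mathcal I_\Delta\xi. \tag{7}
$$

## 4 Limits of Time-Optimal Robust MPC

### 4.1 Affine tubes

**Definition 1.** An *affine tube* of length $M$ consists of radii $\sigma_t\ge0$ and functions
$$
u_t(w)=v_t+\sum_{s<t}\Phi_{ts}w_s,\qquad0\le t<M,
$$
such that, for all real sequences $w$ with $|w_s|\le\sigma_s$:

- **(T1)** $\varepsilon|u_t(w)|\le\sigma_t$ for $t<M$;
- **(T2)** the nominal plant, driven from $x(0)$ by $u_t(w)+w_t$, lies in $\mathcal X$ at times $0,\dots,M$;
- **(T3)** $\sum_{t<M}v_t\ge L-1$.

The tube has *order* $r$ if $\Phi_{ts}=h_{t-s}$, where $h_k=c^\top\Psi^{k-1}c'$ for some $\Psi\in\mathbb R^{r\times r}$ and $c,c'\in\mathbb R^r$.

Here $w_t$ stands for the actuation error $\delta u(t)$. Condition (T1) keeps it in its interval, (T2) certifies safety, and (T3) requires progress. No input constraint or stability condition is imposed, which strengthens the lower bounds.

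**Proposition 1.** *In any realization and for any gain, a feasible point of $\mathbb P_0$ with horizon $N$ yields an affine tube of length $N-1$ and order $n$. This remains true if the $\mathcal I(t)$ are replaced by any convex sets of matrices satisfying (7).*

*Proof.* See Appendix A.1.

**Remark 1.** Filtered enclosures in the style of [4] also yield affine tubes. Take $\hat B=e_1$. Let $u_t$ and $\mu_t\in\mathbb R^n$ be affine in $\omega_0,\dots,\omega_{t-1}\in[-1,1]^n$, and let $D_t$ be positive diagonal. Suppose that, for all $\omega$ and all $|\delta|\le\varepsilon$,
$$
\delta\hat Bu_t\in\mu_t\oplus D_t[-1,1]^n.
$$
Suppose also that every solution of $x(t+1)=\hat Ax(t)+\hat Bu_t+\mu_t+D_t\omega_t$ stays in $\mathcal X$ through time $M$ and has $|y_0(M)|\le1$.

The inclusion allows us to choose entries $2,\dots,n$ of $\omega_t$ so that they cancel those of $\mu_t$. Its first entry gives $\varepsilon|u_t|+|\mu_{t,1}|\le\sigma_t:=(D_t)_{11}$. Hence the functions $u_t+\mu_{t,1}$ of the variables $w_s=\sigma_s\omega_{s,1}$ form an affine tube.

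### 4.2 The shortest certified horizon

The exact problem provides the benchmark.

**Theorem 1.** *Let $\kappa>0$, $0<\varepsilon<1$ and $\hat B=e_1$. There is a gain $K$ such that all matrices $\hat A+(1+\delta)\hat BK$, $|\delta|\le\varepsilon$, are strict contractions in a common Euclidean norm. For this gain and every $L>0$, the exact problem is feasible with*
$$
N\le\left\lceil3L\left(\frac1\kappa+\frac{n^{3/2}}{(1-\varepsilon)^2}\right)\right\rceil+m. \tag{8}
$$

*Proof.* See Appendix A.3.

The next theorem is the main result.

**Theorem 2.** *Fix $0<\varepsilon<1$ and $0<\alpha<E(\varepsilon)$. Let $\theta_1,\dots,\theta_q$ be independent and uniform on $[0,2\pi)$. There is $C=C(\varepsilon,\alpha)$ such that, with probability tending to one as $q\to\infty$, the following hold simultaneously for all $L\ge6/\varepsilon$.*

1. *For $\hat B=e_1$ and a suitable static gain, the exact problem is feasible with $N\le Cq^4L$.*
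2. *Every affine tube has length at least $e^{(E(\varepsilon)-\alpha)q}L$.*
3. *Some affine tube has length $M\le e^{(E(\varepsilon)+\alpha)q}L$ and order at most $e^{(E(\varepsilon)+\alpha)q}$. Its nominal trajectory ends at the origin, and all its trajectories satisfy $|u_t|\le1$ and $|y_0(M)|\le1/2$.*
4. *If $L\ge Cq$, there is no affine tube of order at most $e^{(E(\varepsilon)-\alpha)q}$, whatever its length. In particular, $\mathbb P_0$ is infeasible for every realization and gain, also after any replacement allowed by Proposition 1.*

*Proof.* See Appendix A.4.

The mechanism is governed by the power sums
$$
g(k)=\frac1q\sum_{j=1}^q\cos k\theta_j .
$$
Cancelling a unit error in all modes within $Q$ steps takes total input at least $1/\max_{1\le k\le Q}|g(k)|$. The tube books a fraction $\varepsilon$ of this input as new error. Feedback therefore gains nothing until it uses a lag $k$ with $|g(k)|>\varepsilon$, and the first such lag is about $e^{qE(\varepsilon)}$.

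**Remark 2.** These statements concern feasibility and the horizon certified in advance. They do not bound the actual arrival time of a scheme that repeatedly replans with affine tubes. They are consistent with the theorems of [1], which presuppose that $\mathbb P_0$ is feasible.

### 4.3 The uncertainty threshold of TOR-MPC

Infeasibility requires neither random frequencies nor a fixed level of uncertainty.

**Theorem 3.**

1. *If $\kappa>0$ and $\varepsilon<1/\sqrt n$, there are a realization with $\hat B=e_1$ and a gain with $\hat A_K$ Schur such that $\mathbb P_0$ is feasible for every $L>0$.*
2. *Let $p=q+1$ be a prime with $p\equiv3\pmod4$, let $\gamma$ be a primitive root modulo $p$, and set*
$$
\theta_j=2\pi\left(\frac jq+\frac{\gamma^j}p\right),\qquad j=1,\dots,q. \tag{9}
$$
*Then $\kappa\ge4/(pq)$. If $(\sqrt p+2)/q\le\varepsilon<1$ and $L>1+4/\varepsilon$, there is no affine tube of order $n$. Hence $\mathbb P_0$ is infeasible for every realization and gain.*

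*Proof.* See Appendix A.5.

The ratio of the two thresholds on $\varepsilon$ tends to $\sqrt2$.

## 5 Numerical example

The figures below are evaluations of the theorems, not simulations. Take $p=11$ and $\gamma=2$, so that $n=21$. Up to signs and ordering, (9) gives the frequencies
$$
\frac{2\pi}{110}\,(3,\,8,\,10,\,16,\,31,\,37,\,45,\,46,\,48,\,49),
$$
with $\kappa=2\sin(\pi/110)$. For $\varepsilon\le0.21$, TOR-MPC can be tuned to handle every distance. For $\varepsilon=0.55$, no tuning handles any $L\ge9$, although the exact problem is feasible for every $L$ with $N\le1500(L+1)$.

With $p=139$, a gain uncertainty of 10% already excludes all $L>41$. Smaller uncertainties need more modes, and no such failure is claimed for the six-state rendezvous example of [1].

## 6 Conclusions

For plant (2) with random frequencies, fixed uncertainty and long maneuvers, the best affine tube needs $e^{(E(\varepsilon)+o(1))q}$ steps per unit distance. The exact problem needs polynomially many. Neither retuning TOR-MPC nor replacing its matrix sets by convex sets satisfying (7) restores feasibility. Theorem 1 shows one way around the obstruction: keep a fixed nominal trajectory and bound the error with a quadratic Lyapunov function. The worst-case exponent over all well-separated frequencies remains open.

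## A Appendix

### A.1 Proof of Proposition 1

Set $h_k=K\hat A_K^{k-1}\hat B$ and $\Phi_{ts}=h_{t-s}$. The state in (T2) is then $z(t)+e(t)$, where
$$
e(t)=\sum_{s<t}\hat A_K^{t-1-s}\hat Bw_s,\qquad u_t(w)=v_t+Ke(t).
$$
It suffices to find radii for which (T1) holds and $e(t)\in\mathcal B(t)$. Then (T2) follows from (4), and (T3) follows from $\sum_{t<N}v_t=L$ and $|v_{N-1}|\le1$.

For TOR-MPC, $\mathcal B(t)$ is the box of radius $\bar e_t=\sum_{i<t}R_{t-1-i}|\xi_i|$. Substituting (6) and exchanging sums gives $\bar e_t=\sum_{s<t}|\hat A_K^{t-1-s}|(\Delta_S|\xi_s|+\Delta_K\bar e_s)$. Equivalently,
$$
\bar e_t=\sum_{s<t}|\hat A_K^{t-1-s}||\hat B|\,\sigma_s,\qquad\sigma_s:=\varepsilon(|v_s|+|K|\bar e_s). \tag{10}
$$
With these radii $|e(t)|\le\bar e_t$, which also gives (T1).

Now assume only convexity and (7). Define
$$
\mathcal G_t=[-1,1]\hat A_K^t\hat B,\qquad\mathcal W_t=\varepsilon\mathcal G_t\oplus\varepsilon\sum_{k=1}^t|h_k|\mathcal W_{t-k}.
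$$
We show by induction on $t$ that $\mathcal I(t)\xi\supseteq|v|\mathcal W_t$ for every $\xi=(z,v)$. Apply (7) with $d=\pm\varepsilon|v|\hat B$. The last entry of $M_K\hat A_K^id$ is $\pm\varepsilon|v|h_{i+1}$. By the induction hypothesis, $\mathcal I(t)\xi$ therefore contains both sets
$$
\pm\varepsilon|v|\hat A_K^t\hat B\oplus\varepsilon|v|\sum_{k=1}^t|h_k|\mathcal W_{t-k}.
$$
It contains their convex hull $|v|\mathcal W_t$ as well.

Unrolling the recursion gives $\mathcal W_t=\sum_{l\le t}a_l\mathcal G_{t-l}$, where $a_0=\varepsilon$ and $a_l=\varepsilon\sum_{k=1}^l|h_k|a_{l-k}$. Put $\sigma_t=\sum_{i\le t}a_{t-i}|v_i|$. Then
$$
\sigma_t=\varepsilon\Big(|v_t|+\sum_{s<t}|h_{t-s}|\sigma_s\Big),\qquad\mathcal B(t)\supseteq\sum_{s<t}\sigma_s\mathcal G_{t-1-s}\ni e(t).
$$
These are the two required properties. ∎

### A.2 Auxiliary lemmas

**Lemma 1.** *Let $\varrho$ be a function on the spectrum of $\hat A$ with $\varrho(\bar\lambda)=\overline{\varrho(\lambda)}$. There is $c\in\mathbb R^m$ with $\sum_{k=1}^mc_k\lambda^{-k}=\varrho(\lambda)$ for every eigenvalue $\lambda$, and $\|c\|_1\le\sqrt2\,\|\varrho\|_2$.*

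*Proof.* Let $V=[\lambda^{-k}]\in\mathbb C^{n\times m}$. The diagonal entries of $VV^*$ equal $m$, and the other entries have modulus at most $2/\kappa$. Hence $VV^*\succeq(m/2)I$. The minimum-norm solution of $Vc=\varrho$ thus has $\|c\|_1\le\sqrt m\,\|c\|_2\le\sqrt2\,\|\varrho\|_2$. Its real part is also a solution. ∎

**Lemma 2.** *For every integer $J\ge1$, some nominal trajectory goes from $x(0)$ to the origin in $J+m$ steps, with $|v_t|\le\sqrt2L/J$ and $|y_j(t)|\le2\sqrt2L/(\kappa J)$ for $j\ge1$.*

*Proof.* Apply Lemma 1 with $\varrho(1)=1$ and $\varrho=0$ elsewhere. Set
$$
v_t=\frac LJ\sum_{k=1}^mc_k\,\mathbf 1[k\le t<k+J].
$$
The interpolation conditions give $z(J+m)=0$. A rectangular pulse of unit height produces a geometric sum in mode $j\ge1$, of modulus at most $2/|1-\lambda_j|\le2/\kappa$. Both bounds now follow from $\|c\|_1\le\sqrt2$. ∎

The next lemma is a form of the parametric Lyapunov design of [15].

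**Lemma 3.** *For each $0<\rho<1$ there are a Euclidean norm $\|\cdot\|$ and a gain $K_\rho$ such that, for all $x\in\mathbb R^n$ and $f\in\mathbb R$,*
$$
\|\hat Ax+\hat Bf\|^2+f^2=\rho\|x\|^2+\rho^{-n}(f-K_\rho x)^2. \tag{11}
$$
*Moreover $\|\hat B\|^2=\rho^{-n}-1$, $|K_\rho x|\le\|x\|$, and the modal coordinates of $x$ satisfy $|y_j|\le(1-\rho)^{-1/2}\|x\|$.*

*Proof.* The matrix $W=\sum_{k\ge1}\rho^k(\hat A^{-k}\hat B)(\hat A^{-k}\hat B)^\top$ is finite and positive definite. Define
$$
\|x\|^2=x^\top W^{-1}x=\min\Big\{\sum_{k\ge1}\rho^{-k}c_k^2:\ x+\sum_{k\ge1}c_k\hat A^{-k}\hat B=0\Big\}.
$$
Separating $c_1=f$ gives $\rho\|x\|^2=\min_f\{f^2+\|\hat Ax+\hat Bf\|^2\}$. Call the minimizer $K_\rho x$.

The coefficient of $f^2$ in this quadratic is $1+\hat B^\top W^{-1}\hat B$. Taking determinants in $\hat AW\hat A^\top=\rho(W+\hat B\hat B^\top)$, with $\det\hat A=1$, shows that it equals $\rho^{-n}$. This proves (11). The choices $x=0$ and $f=K_\rho x$ give the next two claims. The last follows from $|y_j|\le\sum_k|c_k|$ and Cauchy–Schwarz. ∎

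For an affine tube, the coefficient of $w_s$ in $y_j(b)$, for $s<b$, is
$$
\lambda_j^{b-1-s}\,\psi_{js},\qquad\psi_{js}=1+\sum_{s<t<b}\Phi_{ts}\lambda_j^{s-t}. \tag{12}
$$
Call a block $[a,b)\subseteq[0,M)$ *good* if every $s\in[a,b)$ satisfies
$$
\sum_{s<t<b}|\Phi_{ts}|\,|g(t-s)|\le\varepsilon\sum_{s<t<M}|\Phi_{ts}|. \tag{13}
$$
In particular, if $|g(k)|\le\varepsilon$ for $1\le k<Q$, every block of length at most $Q$ is good.

**Lemma 4.** *If $[0,M)$ can be partitioned into $n_b$ good blocks, then $\varepsilon(L-1)\le2n_b$.*

*Proof.* Fix a good block $[a,b)$ and $j\ge1$. By (T2), the real and imaginary parts of $y_j(b)$ are affine functions of $w$, each bounded in modulus by one on the box $|w_s|\le\sigma_s$. Hence $\sum_{s<b}\sigma_s|\psi_{js}|\le2$.

Drop the terms with $s<a$, use $|\psi_{js}|\ge\mathrm{Re}\,\psi_{js}$, and average over $j=1,\dots,q$. This gives
$$
\sum_{a\le s<b}\sigma_s\Big(1+\sum_{s<t<b}\Phi_{ts}\,g(t-s)\Big)\le2 .
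$$
Let $\Gamma=\sum_{s<t<M}|\Phi_{ts}|\sigma_s$, summed over both indices. Applying (13) and adding over the blocks yields
$$
\sum_{s<M}\sigma_s\le2n_b+\varepsilon\Gamma.
$$
On the other hand, (T1) says that $\sigma_t\ge\varepsilon|v_t|+\varepsilon\sum_{s<t}|\Phi_{ts}|\sigma_s$. Adding over $t$ and using (T3) yields
$$
\sum_{t<M}\sigma_t\ge\varepsilon(L-1)+\varepsilon\Gamma.
$$
Comparing the two bounds proves the lemma. ∎

**Lemma 5.** *Let $0<\eta<\varepsilon$, let $P\ge1$ be an integer, and let $\mathcal D=\{k\ge1:|g(k)|>\eta\}$. Suppose that any $P$ consecutive integers contain at most $Z_1P$ elements of $\mathcal D$. Put $Z_2=\sum_{k\in\mathcal D,\,k<P}1/k$. If*
$$
\eta+r(Z_1+Z_2)\le\varepsilon,
$$
*then, for any tube of order $r$, every block with $\min(b-a-1,P)\le M-b$ is good.*

*Proof.* We first show that $h$ cannot concentrate on isolated lags. For each $\ell\ge1$ there is $d\in[0,\ell)$ such that
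$$
|h_k|\le\frac r\ell\sum_{i=k-d}^{k-d+\ell-1}|h_i|\qquad\text{for all }k\ge\ell. \tag{14}
$$
Indeed, the vectors $(c^\top\Psi^ix)_{0\le i<\ell}$, for $x\in\mathbb R^r$, form a space of dimension at most $r$. Let $f^{(1)},f^{(2)},\dots$ be an Auerbach basis of this space for the $\ell_1$ norm. Every $f$ in the space satisfies $|f_i|\le\|f\|_1\sum_l|f_i^{(l)}|$. Since $\sum_i\sum_l|f_i^{(l)}|\le r$, some index $d$ has $\sum_l|f_d^{(l)}|\le r/\ell$. Taking $x=\Psi^{k-d-1}c'$ gives (14).

Now fix $s\in[a,b)$ and let $\Sigma=\sum_{i=1}^{M-s-1}|h_i|$. For each $k\in\mathcal D$ with $k\le b-s-1$, apply (14) with $\ell=\min(k,P)$. Because $\ell\le M-b$, all indices in the window lie between $1$ and $M-s-1$. The contributions to the left side of (13) are then bounded as follows.

- Lags outside $\mathcal D$ contribute at most $\eta\Sigma$.
- Lags $k\in\mathcal D$ with $k<P$ contribute at most $rZ_2\Sigma$.
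- Lags $k\in\mathcal D$ with $k\ge P$ share the same $\ell$ and $d$. Each index lies in at most $Z_1P$ of their windows, so they contribute at most $rZ_1\Sigma$.

The total is at most $\varepsilon\Sigma$. ∎

### A.3 Proof of Theorem 1

Apply Lemma 3 with $\rho=\varepsilon^{2/n}$ and set $K=K_\rho/(1-\varepsilon^2)$. This is the sector-bound design familiar from quantized control [16, 17]. For $f=(1+\delta)Kx$,
$$
|f-K_\rho x|=\frac{|\delta+\varepsilon^2|}{1+\delta}\,|f|\le\varepsilon|f| .
$$
Since $\rho^{-n}=\varepsilon^{-2}$, identity (11) shows that every closed-loop matrix has norm at most $\varepsilon^{1/n}$.

We also have $\varepsilon\|\hat B\|\le1$ and $1-\rho\ge1-\varepsilon^{1/n}\ge(1-\varepsilon)/n$. By (5) and Lemma 3, each $e\in\mathcal S(t)$ therefore satisfies
$$
\|e\|\le\frac{n\|v\|_\infty}{1-\varepsilon},\qquad|Ke|\le\frac{n\|v\|_\infty}{(1-\varepsilon)^2},\qquad|y_j(e)|\le\frac{n^{3/2}\|v\|_\infty}{(1-\varepsilon)^{3/2}}.
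$$
Use the nominal trajectory of Lemma 2. As $\kappa\le2$, all constraints hold when
$$
J\ge\sqrt2\,L\left(\frac2\kappa+\frac{n^{3/2}}{(1-\varepsilon)^2}\right).
$$
This gives (8). ∎

### A.4 Proof of Theorem 2

None of the events below depends on $L$. For every integer $k\ne0$, the vector $k\theta$ is uniform modulo $2\pi$. Thus (1) gives
$$
\Pr\{|g(k)|>\eta\}\le2e^{-qE(\eta)}. \tag{15}
$$

*Part 1.* Each of the $O(q^2)$ ratios of two eigenvalues is uniform on the unit circle. Hence $\kappa\ge q^{-3}$ with probability $1-O(1/q)$. On this event $m=O(q^4)$, and Theorem 1 applies.

*Part 2.* Let $Q=\lceil e^{(E(\varepsilon)-\alpha/2)q}\rceil$. By (15) and a union bound, with probability tending to one, $|g(k)|\le\varepsilon$ for all $1\le k<Q$. Lemma 4 then gives
$$
\varepsilon(L-1)\le2\lceil M/Q\rceil.
$$
Since $\varepsilon L\ge6$, it follows that $M\ge\varepsilon QL/4$. This proves the claim for large $q$.

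*Part 3.* Choose $\eta\in(\varepsilon,1)$ with $E(\eta)<E(\varepsilon)+\alpha$. We construct a finite impulse response $h$ that cancels an error in every mode and has $\varepsilon\|h\|_1<1$.

*Step 1: weights.* Let $H_+$ be the uniform probability density on $\{\phi:\frac1q\sum_j\cos\phi_j\ge\eta\}$, convolved with $\prod_j\mathrm{Fej}_q(\phi_j)$. Let $H_-(\phi)=H_+(\phi_1+\pi,\dots,\phi_q+\pi)$. Both are nonnegative trigonometric polynomials of degree less than $q$ in each variable.

The underlying set is invariant under permutations and under $\phi\mapsto-\phi$. Convolution with a probability density does not increase the $L^2$ norm. Consequently
$$
\int H_\pm=1,\qquad\int H_\pm^2\le\frac1{\pi_q(\eta)},\qquad\int H_\pm e^{-\mathrm i\phi_j}=\pm\beta,
$$
where $\beta$ does not depend on $j$ and $(1-1/q)\eta\le\beta\le1$.

*Step 2: sampling along the orbit.* Put $S=\lceil q^4/\pi_q(\eta)\rceil$ and $\mathcal K=\{1+nl:0\le l<S\}$. Let $G$ be one of the $2(q+1)$ functions $H_\pm$ and $H_\pm e^{-\mathrm i\phi_j}$. Its frequencies lie in $\{-q,\dots,q\}^q$.

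Suppose that $k\nu=k'\nu'$ for two such nonzero frequencies and $k,k'\in\mathcal K$. Reduction modulo $n=2q+1$ gives $\nu=\nu'$, and then $k=k'$. The random variables $G(k\theta)$, $k\in\mathcal K$, are therefore uncorrelated. By Chebyshev's inequality,
$$
\Pr\Big\{\Big|\frac1S\sum_{k\in\mathcal K}G(k\theta)-\int G\Big|>\frac1q\Big\}\le\frac{q^2}{S\,\pi_q(\eta)}\le\frac1{q^2}.
$$
With probability tending to one, all $2(q+1)$ deviations are at most $1/q$ and $\kappa\ge q^{-3}$. We work on this event.

*Step 3: the feedback.* Define
$$
h_k^0=-\frac{(1+\beta)H_+(k\theta)-(1-\beta)H_-(k\theta)}{2\beta S}\quad(k\in\mathcal K),\qquad h_k^0=0\quad(k\notin\mathcal K).
$$
By Steps 1 and 2, for every eigenvalue $\lambda$,
$$
\|h^0\|_1\le\frac{1+1/q}\beta,\qquad\Big|1+\sum_kh_k^0\lambda^{-k}\Big|\le\frac1{\beta q}.
$$
Lemma 1 removes the residuals with a correction of $\ell_1$ norm at most $\sqrt{2n}/(\beta q)$. The corrected sequence $h$ is supported on $1,\dots,D$, where $D=\max(nS,m)=e^{(E(\eta)+o(1))q}$ by (1). It satisfies
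$$
1+\sum_kh_k\lambda^{-k}=0\ \text{ for every eigenvalue }\lambda,\qquad\|h\|_1\le\frac{1+o(1)}\eta. \tag{16}
$$
For large $q$, therefore, $\varepsilon\|h\|_1\le1-c_0$ with $c_0=(1-\varepsilon/\eta)/2$.

*Step 4: the tube.* Take $\Phi_{ts}=h_{t-s}$, which a shift register realizes with order $D$, and take $\sigma_t=\sigma=\varepsilon/(4D)$. Take $v$ from Lemma 2 with $J=\lceil6L(D/c_0+1/\kappa)\rceil$. Then $|v_t|\le c_0/(4D)$, and the nominal oscillator amplitudes are at most $1/2$. Hence
$$
\varepsilon|u_t(w)|\le c_0\sigma+(1-c_0)\sigma=\sigma,
$$
which gives both (T1) and $|u_t(w)|\le1$.

By (12) and (16), only the last $D$ errors affect any $y_j$, including $y_0$. Their total effect is at most $D(1+\|h\|_1)\sigma\le1/2$. This gives (T2) and the bound on $y_0(M)$. Condition (T3) holds because the nominal trajectory ends at the origin. Finally, for large $q$, one has $M=J+m\le e^{(E(\varepsilon)+\alpha)q}L$ and $D\le e^{(E(\varepsilon)+\alpha)q}$.

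*Part 4.* Now choose $\eta\in(0,\varepsilon)$ with $E(\eta)>E(\varepsilon)-\alpha$. Let $\tau$ attain the maximum defining $E(\eta)$, and set $P=\lceil e^{\tau q}\rceil$. We estimate the quantities in Lemma 5. By (15),
$$
\mathbb EZ_2\le2(1+\tau q)\,e^{-qE(\eta)}.
$$

The bound $Z_1$ must hold in every window, so we use the classical majorant argument for nonnegative Fourier coefficients. Let $F(\phi)=\cosh(\tau\sum_j\cos\phi_j)$. Its power series shows that its Fourier coefficients $\hat F(\nu)$ are nonnegative and summable. For every integer $a$,
$$
Y_a:=\sum_{|k|<2P}\Big(1-\frac{|k|}{2P}\Big)F((a+k)\theta)=\sum_\nu\hat F(\nu)\,e^{\mathrm ia\nu\cdot\theta}\,\mathrm{Fej}_{2P}(\nu\cdot\theta)\le Y_0 .
$$
Each element of $\mathcal D\cap[a,a+P)$ contributes at least $e^{\tau\eta q}/4$ to $Y_a$. We may thus take $Z_1=4e^{-\tau\eta q}Y_0/P$. Since $F(0)\le P$ and $\mathbb EF(k\theta)=\chi(\tau)^q\ge1$ for $k\ne0$,
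$$
\mathbb EY_0\le3P\chi(\tau)^q,\qquad\mathbb EZ_1\le12\,e^{-qE(\eta)}.
$$
By Markov's inequality, with probability tending to one, $r(Z_1+Z_2)\le\varepsilon-\eta$ for all $r\le e^{(E(\varepsilon)-\alpha)q}$.

Consider a tube of such an order. Cut $[0,M)$ at the positive numbers among $M-2^i$, $0\le i\le\lceil\log_2P\rceil$. Every resulting block satisfies $\min(b-a-1,P)\le M-b$, so it is good by Lemma 5. There are at most $\lceil\log_2P\rceil+2=O(q)$ blocks. Lemma 4 gives $L<Cq$ for a suitable $C$.

The claim about $\mathbb P_0$ follows from Proposition 1, since $n\le e^{(E(\varepsilon)-\alpha)q}$ for large $q$. ∎

### A.5 Proof of Theorem 3

*Part 1.* Let $K=K_\rho$, $x_k=\hat A_K^{k-1}\hat B$ and $h_k=Kx_k$. By (11), $\hat A_K$ is Schur and $h_k^2=\rho\|x_k\|^2-\|x_{k+1}\|^2$. Telescoping gives $\sum_k\rho^{-k}h_k^2\le\|\hat B\|^2=\rho^{-n}-1$. As in the upper bounds for Schäffer's problem [9, Section 5], Cauchy–Schwarz yields
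$$
\|h\|_1^2\le\frac{\rho(\rho^{-n}-1)}{1-\rho}\longrightarrow n\qquad(\rho\to1).
$$
Fix $\rho$ with $\varepsilon\|h\|_1<1$.

Choose a basis whose first vector is $\hat B$ and in which $n-1$ of the vectors span $\ker K$. This is possible whether or not $K\hat B=0$. In these coordinates $\hat B=e_1$ and $K$ has one nonzero entry, so $|K||\hat A_K^{k-1}||\hat B|=|h_k|$. By (10) and induction,
$$
\sigma_t\le\frac{\varepsilon\|v\|_\infty}{1-\varepsilon\|h\|_1}.
$$
Since $\sum_k|\hat A_K^k|$ converges, $\bar e_t$ is bounded by a constant times $\|v\|_\infty$, uniformly in $t$. The trajectory of Lemma 2 is therefore feasible for sufficiently large $J$.

*Part 2.* Put $P=pq$. Since $p$ and $q$ are coprime, the $\lambda_j$ with $j\ge1$ are distinct and differ from $1$. An equality $\lambda_j=\bar\lambda_l$ would force $j+l\equiv0\pmod q$ and $\gamma^j+\gamma^l\equiv0\pmod p$. Then $\gamma^{2j}\equiv-1\pmod p$, which is impossible for $p\equiv3\pmod4$. The eigenvalues are thus distinct $P$th roots of unity, and $\kappa\ge2\sin(\pi/P)\ge4/P$.

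The sum $\sum_{j=1}^q\lambda_j^k$ is a Gauss sum modulo $p$ [12, p. 101]. It has modulus $\sqrt p$ when neither $p$ nor $q$ divides $k$. It equals $-1$ when only $q$ divides $k$, and $0$ when only $p$ does. Hence $|g(k)|\le\eta:=\sqrt p/q$ unless $P$ divides $k$.

Lemma 5 applies with $r=n$, $Z_1=1/P$ and $Z_2=0$, because
$$
\eta+\frac nP\le\frac{\sqrt p+2}q\le\varepsilon .
$$
Consider a tube of order $n$. If $M\le P$, the single block $[0,M)$ is good. Otherwise $[0,M-P)$ is good by Lemma 5, and $[M-P,M)$ is good because its length is $P$. In either case Lemma 4 gives $\varepsilon(L-1)\le4$, contradicting $L>1+4/\varepsilon$. Proposition 1 gives the claim about $\mathbb P_0$. ∎
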